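\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\lift}{\widetilde{\Psi}}

\title{Increasing Returns in Two-Sided Attention Markets:\\ Hidden Convexity and the Limit of Efficient Control}
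\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-sided attention market, attention raises quality and quality attracts attention. Zhu, Cheung and Xie identified this loop with mirror descent on a potential function, and gave local guarantees when the potential is not convex. We determine how close to the \emph{global} minimum a platform can efficiently bring the market. We keep their proportional response dynamic and myopic creators, and let each creator's appeal differ across user types. The answer depends on an upper bound $\rho$ on the elasticity of the loop. For $\rho\le1$ the market approaches the minimum by itself. For $\rho>1$ a market with $n$ creators can settle $\Omega(\log n)$ above it. For each fixed $\rho>1$ we give a randomised ranking policy that comes within $\Lambda(\rho)+\delta$ of the minimum in polynomially many epochs, for every $\delta>0$. It works for all costs that obey the elasticity bound and all positive appeals, provided the parameters have at most exponential range, and it observes only aggregate popularity and quality. Coming within $\Lambda(\rho)-\delta$ is NP-hard even when the whole market is known. The constant $\Lambda(\rho)$ is the value of an extremal problem for Poisson processes. It behaves like $(\rho-1)\log\frac1{\rho-1}$ near $1$ and like $\rho$ at infinity. The policy rests on a convex lift of the potential and a lossless way of rounding it.
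\end{abstract}

\section{Introduction}

A creator who receives more attention invests more in quality, and better content wins more attention in the next round. A platform sits inside this loop, because its ranking decides what users see. When the loop is strong, the market has increasing returns and can have many stable outcomes. We ask three questions about this regime. How bad can the outcome be if the market is left alone? How good can a platform make it, without knowing the users' tastes or the creators' costs? Would knowing them help?

These questions can be made precise thanks to Zhu, Cheung and Xie~\cite{ZCX25}. They found a potential function $\Phi$ on which the joint updates of users and creators perform mirror descent, and read this as a form of the invisible hand. When $\Phi$ is convex, the market minimises it. When it is not, their analysis gives convergence from starting points near a local minimiser, with no bound on how that minimiser compares with the best one. Their users are also identical, and they name personalisation as a direction for future work. The two issues are linked. With identical users, $\Phi$ is a sum of one-dimensional functions. With diverse users, minimising it means choosing which creators should serve which audiences, and at what scale.

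We answer the three questions for the proportional response dynamic with type-dependent appeal and scalar quality. The relevant parameter is the \emph{gain} $\rho$: a one percent increase in a creator's attention raises their score in the next epoch by at most about $\rho$ percent. With quadratic costs, constant ranking and social influence exponent $r$, the gain is $2r$.

If $\rho\le 1$, no intervention is needed. If $\rho>1$, a market that starts with all $n$ creators on an equal footing can converge to a stable equilibrium about $(\rho-1)\log n$ above the minimum (Proposition~\ref{prop:alone}). Our main result identifies a constant $\Lambda(\rho)$, independent of the size of the market, with the following two properties.
\begin{itemize}
\item A randomised ranking policy brings the gap down to $\Lambda(\rho)+\delta$ (Theorem~\ref{thm:policy}). It sees only aggregate signals and sets one visibility per creator. The number of epochs it needs is polynomial in $n$, $1/\delta$ and the logarithmic range of the parameters. It then stops intervening, and the guarantee persists.
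\item Reaching $\Lambda(\rho)-\delta$ is NP-hard, even with identical power costs and full knowledge of all tastes (Theorem~\ref{thm:hard}).
\end{itemize}
In the worst case, therefore, knowing tastes and costs does not improve what a polynomial-time platform can guarantee, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same constant is the approximation threshold for user surplus under power costs with a common exponent, and for social welfare under a logarithmic reward scheme (Corollary~\ref{cor:welfare}).

The policy comes from a hidden convexity. Replace each creator's score by a sum of random bursts that arrive as a Poisson process. With the right price on bursts, the potential becomes a convex function of the arrival rates, and its minimum rises by essentially at most $\Lambda(\rho)$. The platform runs mirror descent on this lifted potential. The delicate step is the return to deterministic scores, because bursts that land on the same creator can cost more than the sum of their prices. Lemma~\ref{lem:round} shows that nothing is lost, for every cost function of gain at most $\rho$.

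\subsubsection*{Related Work.}
Trial-offer models grew out of the MusicLab experiment~\cite{SDW}, and their convergence was analysed in~\cite{MVBB}. Zhu, Cheung and Xie treated type-dependent appeal with fixed qualities in~\cite{ZCX23}, and responsive creators with identical users in~\cite{ZCX25}. Our potential is the direct combination of their two potentials, and Lemma~\ref{lem:dual} and the case $\rho\le1$ follow their approach. Our contribution concerns $\rho>1$.

Welfare under creator incentives has been studied through the price of anarchy~\cite{Yao}, matching with participation thresholds~\cite{Mladenov,Hutt}, and the design of contests and rewards~\cite{GHS,OTB}. Traffic allocation and recommendation have also been treated as control problems~\cite{WFW,DDF}. These works use different models and objectives. We know of no earlier approximation guarantee for the global minimum of the non-convex potential.

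The two ends of our range of gains correspond to classical problems. With power costs and $\rho=1$, the market runs Blahut's algorithm for the rate-distortion function~\cite{Blahut}. As $\rho\to\infty$ with zero-one appeals, minimising $\Phi/\rho$ becomes minimum entropy set cover~\cite{HK}. Cardinal, Fiorini and Joret~\cite{CFJ} proved that the best additive error for that problem is one nat, in agreement with $\Lambda(\rho)/\rho\to1$.

Technically, the closest work is on tight bounds for concave coverage problems, by Dudycz et al.~\cite{DMMS} and by Barman, Fawzi and Ferm\'e~\cite{BFF}. There one selects a given number of sets, the guarantee is multiplicative, and the constant comes from a single Poisson variable. Here each creator has a continuous scale with a nonlinear cost, the objective is unbounded, and the constant comes from an optimisation over Poisson processes. Our reduction, like theirs, uses Feige's partition gadget~\cite{Feige}. The idea of optimising directly over Poisson rates to obtain a convex program is due to Dughmi, Roughgarden and Yan~\cite{DRY}.

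\section{Model: Two-Sided Attention Market with Diverse Users}\label{sec:model}

There are $n\ge2$ creators, indexed by $j$, and finitely many user types, indexed by $i$. Type $i$ has mass $w_i>0$, with $\sum_iw_i=1$. The \emph{appeal} of creator $j$ to type $i$ is $a_{ij}>0$. It includes both taste and any fixed personalisation by the recommender. We write $\Delta$ for the probability simplex in $\mathbb R^n$. Logarithms are natural.

\subsection{Users and Creators}

At the end of epoch $t$, creator $j$ has popularity $\phi_j^t>0$ and quality $q_j^t\in(0,1]$. The platform chooses visibilities $v_j^{t+1}>0$. We call $y_j^t=v_j^{t+1}(\phi_j^t)^r$ the \emph{score} of $j$, where $r\ge0$ measures social influence. Given scores $\by$, the probability that type $i$ tries item $j$, and the share of trials that $j$ receives, are
\[
x_{ij}(\by)=\frac{a_{ij}y_j}{\sum_ka_{ik}y_k},\qquad s_j=\sum_iw_ix_{ij}.
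\]
Put $\bx^t=\bx(\by^t)$, and let $\bs^t$ be the corresponding shares. Creators respond to their shares, a tried item is purchased with probability equal to its quality, and popularity is the share of purchases:
\begin{equation}\label{eq:dyn}
q_j^{t+1}=\zeta_j(s_j^t),\qquad \phi_j^{t+1}=\frac{q_j^{t+1}s_j^t}{\sum_kq_k^{t+1}s_k^t}.
\end{equation}
The response $\zeta_j:[0,1]\to[0,1]$ is continuous and strictly increasing, with $\zeta_j(0)=0$. In~\cite{ZCX25} a creator maximises $qs_j^t-c_j(q)$, where the cost $c_j$ is strictly convex and continuously differentiable with $c_j'(0)=0$ and $c_j'(1)\ge1$. This gives $\zeta_j=(c_j')^{-1}$. With one user type, \eqref{eq:dyn} is their proportional response dynamic.

\subsection{Policies of the Platform}

The platform has a \emph{standing policy} $v_j^{t+1}\propto(q_j^t)^\alpha(\phi_j^t)^\beta$, where $\alpha\ge0$ and $r+\beta\ge0$ are not both zero. This covers constant, popularity, quality and mixed ranking, since fixed creator weights can be absorbed into $a_{ij}$. Whenever the standing policy is used,
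\begin{equation}\label{eq:standing}
\bx^{t+1}=\bx\big(\bg(\bs^t)\big),\qquad\text{where }\ g_j(s)=\zeta_j(s)^{r+\alpha+\beta}s^{r+\beta}\ \text{ and }\ \bg(\bs)=(g_j(s_j))_j.
\end{equation}
Fixed points of this update are called \emph{equilibria}.

\begin{definition}
The market has \emph{gain at most $\rho$} if $g_j(s)/s^\rho$ is non-increasing on $(0,1]$ for every $j$. It has \emph{range $B$} if all $a_{ij}$ and all $g_j(1)$ lie in $[e^{-B},1]$.
\end{definition}

If every $\zeta_j$ has elasticity at most $\varepsilon$, the gain is at most $r+\beta+\varepsilon(r+\alpha+\beta)$. A \emph{power market} has $\alpha=\beta=0$, $r\in(0,1)$ and identical costs $c_j(q)=q^{1+1/\varepsilon}/(1+1/\varepsilon)$. Then $\zeta_j(s)=s^\varepsilon$ and $g_j(s)=s^\rho$ with $\rho=r(1+\varepsilon)$.

A general \emph{ranking policy} is a randomised algorithm that, in each epoch, either chooses the $n$ visibilities or applies the standing policy. It reads $\bq^t$ and $\bphi^t$ to a precision of its choice. We call it \emph{model-free} if, apart from these observations, it knows only $n,r,\alpha,\beta,\rho$ and $B$. In statements about running time, all exponents, including $\rho$, are fixed rational numbers.

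\section{Results}

Section~\ref{sec:potential} introduces the potential and describes the market on its own. Section~\ref{sec:threshold} states the threshold. Section~\ref{sec:lift} constructs the policy, and Section~\ref{sec:welfare} turns to welfare. Throughout, the market has gain at most $\rho$ for some finite $\rho$. The longer proofs are in the appendices.

\subsection{The Potential Function and the Market on Its Own}\label{sec:potential}

For a matrix $\bx$ with rows $\bx_i\in\Delta$ and shares $s_j=\sum_iw_ix_{ij}$, define
\[
\Phi(\bx)=\sum_{i,j}w_ix_{ij}\log\frac{x_{ij}}{a_{ij}}-\sum_jG_j(s_j),\qquad G_j(s)=\int_0^s\log g_j(z)\dd z,\qquad\Phi^\star=\min\Phi.
\]
With one user type, this is the mixed-ranking potential of~\cite{ZCX25} plus a constant. In a power market, let $U$ be the type of a random user and $J$ the item tried. Then
\[
\Phi=I(U;J)+\E\log(1/a_{UJ})+(\rho-1)H(J)+\rho,
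\]
where $I$ is mutual information and $H$ is entropy. This explains the two limiting cases mentioned in the introduction.

We mostly use a dual form. Extend $g_j$ by $g_j(s)=g_j(1)s^\rho$ for $s>1$. For nonzero $\by\ge0$, put
\[
C_j(y)=\int_0^\infty\log_+\frac{y}{g_j(z)}\dd z,\qquad f(\by)=\sum_iw_i\log\sum_ja_{ij}y_j,\qquad\Psi(\by)=\sum_jC_j(y_j)-f(\by),
\]
where $\log_+=\max\{\log,0\}$. One may think of $C_j(y)$ as the cost of sustaining score $y$, and of $f$ as the users' logit surplus.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(a)] We have $\Phi(\bx(\by))\le\Psi(\by)$, and $\Psi(\bg(\bs))\le\Phi(\bx)$ when $\bs$ is the share vector of $\bx$. Hence $\Phi^\star=\min\Psi=\min_{\bs\in\Delta}\Psi(\bg(\bs))$.
\item[(b)] Update \eqref{eq:standing} is mirror descent on $\Phi$ with step size $1$ and divergence $d(\bx',\bx)=\sum_iw_i\KL(\bx_i',\bx_i)$. Under it, $\Phi$ never increases and every limit point is an equilibrium.
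\item[(c)] The function $D_j(u)=C_j(g_j(1)u^\rho)$ is convex, increasing and $\rho$-Lipschitz on $[0,\infty)$. It vanishes at $0$ and has slope $\rho$ on $[1,\infty)$.
\end{enumerate}
\end{lemma}

\begin{prop}\label{prop:alone}
Suppose the platform uses its standing policy.
\begin{enumerate}
\item[(a)] If $\rho\le1$, then $\Phi(\bx^T)-\Phi^\star\le d(\bx^\star,\bx^0)/T$, where $\bx^\star$ minimises $\Phi$.
\item[(b)] For every $\rho>1$ and $n\ge3$, there is a power market of gain $\rho$ that converges from equal scores to an asymptotically stable equilibrium $\bx^\infty$ with
\[
\Phi(\bx^\infty)-\Phi^\star\ge(\rho-1)\log(n-1)-\log2.
\]
The limit is the same if the platform first spends finitely many epochs on other exponents with $\alpha\ge0$ and $r+\beta\ge0$.
\end{enumerate}
\end{prop}

In (b), each small audience supports its own specialist, and no specialist is large enough to produce good content. A generalist would give a much lower potential but loses its audience. By the last sentence of (b), it does not help to weaken the loop until the potential is convex and then restore it gradually.

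\subsection{The Limit of Efficient Control}\label{sec:threshold}

From now on $\rho>1$. Let $\mu$ be a measure on $(0,\infty)$ with $M(\mu):=\int b\,\mu(\mathrm db)<\infty$. Take a Poisson process with intensity $\mu$, and let $X_\mu$ be the sum of $b^\rho$ over its points $b$, counted with multiplicity.

\begin{definition}
The \emph{threshold} is $\Lambda(\rho)=-\sup\{\E\log X_\mu:\ M(\mu)=1\}$.
\end{definition}

One unit of attention delivered in a single piece gives score $1$ and log-score $0$. Suppose instead that it arrives in independent pieces, with one unit in expectation. Small pieces waste the increasing returns, while large pieces may fail to arrive. The threshold is the loss under the best mixture of sizes.

\begin{prop}\label{prop:const}
The supremum is unchanged if $\mu$ is restricted to $(0,1]$. The function $\Lambda$ is non-decreasing and satisfies $0<\Lambda(\rho)<\rho$. Moreover $1.43<\Lambda(2)<1.66$, and
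\[
\Lambda(\rho)=(\rho-1)\log\frac1{\rho-1}+O(\rho-1)\quad(\rho\downarrow1),\qquad
\Lambda(\rho)=\rho-\frac{\pi^2}{12\rho}+O(\rho^{-2})\quad(\rho\to\infty).
\]
\end{prop}

\begin{theorem}[Global guarantee]\label{thm:policy}
Fix $\rho>1$. There is a model-free ranking policy that takes $\delta\in(0,1)$ as input and has the following property. In every market with $n$ creators, gain at most $\rho$ and range $B$, and from every positive initial state, it returns permanently to the standing policy after at most $T=\mathrm{poly}(n,B,1/\delta)$ epochs and arithmetic operations. With probability at least $1-\delta$,
\[
\Phi(\bx^t)\le\Phi^\star+\Lambda(\rho)+\delta\qquad\text{for all }t\ge T,
\]
and every limit point is an equilibrium with the same bound. The value of $T$ does not depend on the number of user types.
\end{theorem}

\begin{theorem}[Matching hardness]\label{thm:hard}
Fix $r\in(0,1)$ and $\varepsilon>0$ with $\rho=r(1+\varepsilon)>1$, and fix $0<\delta<\Lambda(\rho)$. Given a power market with these exponents and range $O(\log n)$, and a number $\Phi^\circ$, it is NP-hard to distinguish
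\[
\Phi^\star\le\Phi^\circ\qquad\text{from}\qquad\Phi^\star\ge\Phi^\circ+\Lambda(\rho)-\delta.
\]
Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time ranking policy reaches $\Phi^\star+\Lambda(\rho)-\delta$ with probability $2/3$ within polynomially many epochs in all such markets. This holds even if the policy is given the whole market as input.
\end{theorem}

With quadratic costs and constant ranking, the transition is at $r=1/2$. Up to that value the market optimises itself. Above it, the best gap that an efficient platform can guarantee is $\Lambda(2r)$, up to an arbitrarily small error and under the same complexity assumption.

\subsection{Hidden Convexity and the Ranking Policy}\label{sec:lift}

In this subsection we use units in which $g_j(1)=1$. That is, we divide $g_j$ and $y_j$ by $g_j(1)$ and multiply $a_{ij}$ by it. This preserves $\Phi$ and $\Psi$. Now $C_j(y)=D_j(y^{1/\rho})$, and $\Psi$ has a minimiser in $[0,1]^n$. Given $\delta\in(0,1)$, set
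\[
N=\lceil\rho n/\delta\rceil,\quad\eta=N^{-\rho},\quad N'=\lceil1/(\delta\eta^2)\rceil,\quad
\calY=\{(l/N)^\rho:0\le l\le N\},\quad\calB=\{l/N':1\le l\le N'\},
\]
with $l$ an integer. A \emph{schedule} $\pi$ gives each creator a probability distribution $\pi_j$ on $\calY\times\calB$. The pair $(y,b)$ stands for a target score $y$ delivered in bursts of relative size $b$. The schedule generates random scores
\begin{equation}\label{eq:Y}
Y_j=\sum_{y,b}b^\rho y\,K_{j,y,b},\qquad K_{j,y,b}\sim\mathrm{Poisson}\big(\pi_j(y,b)/b\big)\ \text{ independently}.
\end{equation}
The \emph{lifted potential} charges for the targets and credits the random scores, with a small floor $\eta$:
\[
\lift(\pi)=\sum_j\sum_{y,b}\pi_j(y,b)\,C_j(y)-\E f(\eta\one+\bY).
\]

\begin{lemma}[Convex lift]\label{lem:lift}
The function $\lift$ is convex, and $\min\lift\le\Phi^\star+\Lambda(\rho)+3\delta$. Its partial derivative with respect to $\pi_j(y,b)$ is the expectation of
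\begin{equation}\label{eq:grad}
C_j(y)-\frac{f(\eta\one+\bY+b^\rho y\,\mathbf e_j)-f(\eta\one+\bY)}{b}\ \in\ [-1/\eta,\ \rho].
\end{equation}
\end{lemma}

Playing a sample of $\bY$ is not enough. If a creator's quality saturates, $C_j$ need not be subadditive, and $\E C_j(Y_j)$ can be much larger than the charge in $\lift$. The next lemma shows that the charge is nevertheless sufficient when tested against any concave benefit.

\begin{lemma}[Lossless rounding]\label{lem:round}
Let $C(y)=D(y^{1/\rho})$, where $D$ is convex and non-decreasing on $[0,\infty)$ with $D(0)=0$. Let $\pi$ be a finitely supported distribution on $[0,\infty)\times(0,1]$, and let it generate $Y$ as in \eqref{eq:Y}. For every concave, non-decreasing, continuously differentiable $k:[0,\infty)\to\mathbb R$,
\[
\sup_{z\ge0}\,\{k(z)-C(z)\}\ \ge\ \E k(Y)-\sum_{y,b}\pi(y,b)\,C(y).
\]
\end{lemma}

The platform knows neither $f$ nor the $C_j$, but it can measure them. It imposes any positive score vector $\by$ for one epoch by choosing $v_j^{t+1}\propto y_j(\phi_j^t)^{-r}$. We call such an epoch a \emph{probe}.

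\begin{lemma}[Measurement]\label{lem:probe}
Let $\xi\in(0,1)$. After $\mathrm{poly}(n,B,1/\xi)$ probes, a model-free policy knows the logarithms of the unit conversion factors to within $\xi$, and can evaluate every $C_j$ to within $\xi$. For positive $\by,\by'$, it can then evaluate $f(\by)-f(\by')$ to within $3\xi$ with $O(1+\|\log\by-\log\by'\|_\infty/\xi)$ further probes.
\end{lemma}

\paragraph{The policy.} All values of $C_j$ and differences of $f$ below are obtained from Lemma~\ref{lem:probe}.
\begin{enumerate}
\item \textbf{Descend.} Start from uniform $\pi_j$. Repeatedly sample $\bY$ and update each $\pi_j$ by multiplicative weights with the losses \eqref{eq:grad}. Let $\bar\pi$ be the average schedule.
\item \textbf{Round.} For $j=1,\dots,n$, choose $y_j\in\calY$ to approximately maximise $k_j(z)-C_j(z)$, where
\begin{equation}\label{eq:k}
k_j(z)=\E f\big(\eta\one+(y_1,\dots,y_{j-1},z,Y_{j+1},\dots,Y_n)\big)
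\end{equation}
and $\bY$ is generated by $\bar\pi$. The candidate is $\hat\by=\eta\one+\by$.
\item \textbf{Release.} Repeat steps 1 and 2 independently $O(\log(2/\delta))$ times. Impose the candidate with the smallest measured $\Psi$ for one epoch, and use the standing policy from then on.
\end{enumerate}
The parameters and the proof of Theorem~\ref{thm:policy} are in Appendix~\ref{app:policy}.

\subsection{From the Potential to Welfare}\label{sec:welfare}

The guarantee on $\Phi$ transfers to two standard measures of welfare. The first is \emph{user surplus}, $W(\bs)=f(\bg(\bs))$. This is the expected utility of logit users who value item $j$ at $\log a_{ij}+\log g_j(s_j)$ plus centred Gumbel noise. We compare it with $W^\star=\max_{\bs\in\Delta}W(\bs)$, the best value over all allocations of attention, in equilibrium or not.

The second is \emph{social welfare}. Suppose users value item $j$ at $\log a_{ij}+\alpha\log q_j$ plus the same noise, with $\alpha>1$. Then surplus net of production costs is
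\[
\mathrm{SW}(\bq)=\sum_iw_i\log\sum_ja_{ij}q_j^\alpha-\sum_jc_j(q_j).
\]
Let each $c_j$ be convex and continuously differentiable, with $c_j(0)=0$, $c_j'>0$ on $(0,1]$ and $c_j'(1)\ge\alpha$. In the \emph{logarithmic reward market}, $r=\beta=0$ and a creator earns a fixed fee plus $\alpha\log q$ per trial. The myopic response $\zeta_j(s)$ is then the solution $q$ of $qc_j'(q)=\alpha s$.

\begin{corollary}\label{cor:welfare}
On the success event of Theorem~\ref{thm:policy}, the following hold for all $t\ge T$.
\begin{enumerate}
\item[(a)] $W(\bs^t)\ge W^\star-\Lambda(\rho)-\rho-\delta$. If $g_j(s)=g_j(1)s^\rho$ for all $j$, then $W(\bs^t)\ge W^\star-\Lambda(\rho)-\delta$.
\item[(b)] Every logarithmic reward market has gain at most $\alpha$. Running the policy with $\rho=\alpha$ gives $\mathrm{SW}(\bq^{t+1})\ge\max_{\bq}\mathrm{SW}(\bq)-\Lambda(\alpha)-\delta$.
\end{enumerate}
In the second bound of (a) and in (b), it is NP-hard to achieve any constant error smaller than $\Lambda$.
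\end{corollary}

\begin{proof}
(a) We have $W(\bs)=\sum_jC_j(g_j(s_j))-\Psi(\bg(\bs))$. The gain bound gives
\[
0\le C_j(g_j(s))=\int_0^s\log\frac{g_j(s)}{g_j(z)}\dd z\le\rho s,
\]
with equality on the right when $g_j(s)=g_j(1)s^\rho$. By Lemma~\ref{lem:dual}(a), $W^\star\le\rho-\Phi^\star$ and $W(\bs^t)\ge-\Phi(\bx^t)$. In the case of equality, $W^\star=\rho-\Phi^\star$ and $W(\bs^t)\ge\rho-\Phi(\bx^t)$.

(b) Here $g_j=\zeta_j^\alpha$, and $\zeta_j(s)/s=\alpha/c_j'(\zeta_j(s))$ is non-increasing, so the gain is at most $\alpha$. Since $yC_j'(y)=g_j^{-1}(y)$, we get $C_j(q^\alpha)=c_j(q)$ for $q\le\zeta_j(1)$. Thus $\mathrm{SW}(\bq)=-\Psi(\bq^\alpha)$ on the box $\prod_j[0,\zeta_j(1)]$. For $q_j>\zeta_j(1)$ we have $\partial_j\mathrm{SW}\le\alpha/q_j-c_j'(q_j)<0$, so the box contains a maximiser. Hence $\max\mathrm{SW}=-\Phi^\star$ and $\mathrm{SW}(\bq^{t+1})\ge-\Phi(\bx^t)$.

The costs $c_j(q)=\alpha q$ give $g_j(s)=s^\alpha$. Both hardness claims now follow from Theorem~\ref{thm:hard} and the identities for the optimal values.
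\end{proof}

Part (a) and the hardness claim also have a meaning outside markets. For fixed rational $0<p<1$ and positive vectors $\mathbf a_i$, the additive approximation threshold for maximising $\sum_iw_i\log\langle\mathbf a_i,\by\rangle$ over $\{\by\ge0:\sum_jy_j^p\le1\}$ is $\Lambda(1/p)$.

\section{Conclusion}

Once the gain exceeds one, descent on the potential can end arbitrarily far from its minimum. A temporary intervention based on aggregate signals reduces the gap to essentially $\Lambda(\rho)$, and no efficient policy guarantees a smaller constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The policy establishes the threshold but is not practical as it stands. Its running time has a large degree that grows with $\rho$, and we give no guarantee for the epochs in which it probes. It also relies on creators responding only to their current share, as they do in~\cite{ZCX25}. We have not treated sampling noise, creators who leave permanently, or qualities that depend on the user type. It would be interesting to know whether a fixed reward scheme can lead creators to the same threshold without any probing.

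\appendix

\section{Proofs for Section~\ref{sec:potential}}

\subsection{Proof of Lemma~\ref{lem:dual}}

On $(0,1]$ we have $g_j(z)\ge g_j(1)z^\rho$, so $\log g_j$ is integrable near $0$. Hence $\Phi$ and $C_j$ are finite and continuous, and $C_j(0)=0$. Since $g_j$ is increasing, for $y>0$ we have
\[
C_j(y)=\max_{s\ge0}\{s\log y-G_j(s)\},\qquad yC_j'(y)=g_j^{-1}(y),
\]
and the maximum is attained at $s=g_j^{-1}(y)$.

(a) With the convention that terms with $x_{ij}=0$ vanish, put
\[
L(\bx,\by)=\sum_{i,j}w_ix_{ij}\log\frac{x_{ij}}{a_{ij}y_j}+\sum_jC_j(y_j)=\Psi(\by)+d(\bx,\bx(\by)).
\]
The formula for $C_j$ gives $L(\bx,\by)\ge\Phi(\bx)$, with equality at $\by=\bg(\bs)$. Taking $\bx=\bx(\by)$ proves the first inequality, and taking $\by=\bg(\bs)$ proves the second. Together they give the equality of the minima.

(b) We have $\partial\Phi/\partial x_{ij}=w_i\big(1+\log\frac{x_{ij}}{a_{ij}g_j(s_j)}\big)$. The mirror step multiplies $x_{ij}$ by $\exp(-w_i^{-1}\partial\Phi/\partial x_{ij})$ and normalises each row, which gives \eqref{eq:standing}. By the proof of (a),
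\begin{equation}\label{eq:descent}
\Phi(\bx^{t+1})\le\Psi(\bg(\bs^t))=\Phi(\bx^t)-d(\bx^t,\bx^{t+1}).
\end{equation}
As $\Phi$ is bounded below, Pinsker's inequality gives $\bx^{t+1}-\bx^t\to0$. The update is continuous because all appeals are positive. So every limit point is fixed.

(c) For $u>0$, let $s=g_j^{-1}(g_j(1)u^\rho)$. Then $D_j'(u)=\rho s/u=\rho\,\big(g_j(1)s^\rho/g_j(s)\big)^{1/\rho}$. This is positive and non-decreasing in $u$, and it equals $\rho$ for $u\ge1$. \qed

\subsection{Proof of Proposition~\ref{prop:alone}}

(a) Write
\[
\Phi(\bx)=\sum_{i,j}w_ix_{ij}\log\frac{x_{ij}}{s_j}-\sum_{i,j}w_ix_{ij}\log a_{ij}+\sum_j\big(s_j\log s_j-G_j(s_j)\big).
\]
The first sum is convex by joint convexity of relative entropy. Each term of the last sum has derivative $1+\log(s/g_j(s))$, which is non-decreasing when $\rho\le1$. So $\Phi$ is convex. Since each $G_j$ is convex, we also have $\Phi(\bx')\le\Phi(\bx)+\langle\nabla\Phi(\bx),\bx'-\bx\rangle+d(\bx',\bx)$ for positive $\bx$. For a convex function with this property, $T$ steps of mirror descent with step size $1$ have error at most $d(\bx^\star,\bx^0)/T$~\cite[Theorem~3]{BDX}.

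(b) Take $m=n-1$ types of equal mass, and creators $0,1,\dots,m$. For a small $\kappa>0$, let $a_{i0}=1/(2m)$, $a_{ii}=1-\kappa$, and $a_{ij}=\kappa/(m-1)$ otherwise. By symmetry, creators $1,\dots,m$ always have equal scores, and then $s_1/s_0=2y_1/y_0$. Thus $R_t=s_1^t/s_0^t$ satisfies $R_0=2$ and $R_{t+1}=2R_t^\rho$. An epoch with other exponents replaces $\rho$ by a non-negative number, which preserves $R_t\ge2$. In either case $R_t\to\infty$, so $\bs^t\to\bs^\infty=(0,1/m,\dots,1/m)$.

By \eqref{eq:descent}, $\Phi(\bx^\infty)=\Psi(\bg(\bs^\infty))$. Since $C_j(y)=\rho y^{1/\rho}$, this value is $\rho+\rho\log m$. On the other hand, $\Phi^\star\le\Psi(\mathbf e_0)=\rho+\log(2m)$.

For stability, consider the update on shares. Since $\rho>1$, its Jacobian is continuous in $(\bs,\kappa)$ near $(\bs^\infty,0)$. At $\kappa=0$ its coordinate $j\ge1$ is $\frac1m s_j^\rho/(s_j^\rho+s_0^\rho/(2m))$, whose gradient vanishes at $\bs^\infty$. So for small $\kappa$ the update is a contraction near $\bs^\infty$. \qed

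\section{Proofs for Section~\ref{sec:threshold}}

Theorem~\ref{thm:policy} is proved in Appendix~\ref{app:policy}, after the lemmas that it needs.

\subsection{Proof of Proposition~\ref{prop:const}}

The sum of the Poisson points has mean $M(\mu)$, and $X_\mu$ is at most its $\rho$-th power. So $\E\log_+X_\mu<\infty$. The Laplace transform is
\[
\E e^{-\theta X_\mu}=e^{-\psi_\mu(\theta)},\qquad\psi_\mu(\theta)=\int(1-e^{-\theta b^\rho})\,\mu(\mathrm db).
\]
We use Frullani's formula $\log X=\int_0^\infty(e^{-\theta}-e^{-\theta X})\dd\theta/\theta$. Applying Tonelli's theorem separately on $\{X>1\}$ and $\{X<1\}$ gives, for $X\ge0$ with $\E\log_+X<\infty$,
\begin{equation}\label{eq:frullani}
\E\log X=\int_0^\infty\big(e^{-\theta}-\E e^{-\theta X}\big)\frac{\mathrm d\theta}\theta.
\end{equation}
Dividing all points by $M(\mu)$ shows that every nonzero $\mu$ satisfies
\begin{equation}\label{eq:scale}
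\E\log X_\mu\le-\Lambda+\rho\log M(\mu)\le-\Lambda+\rho\,(M(\mu)-1).
\end{equation}
Below, $\Gamma$ is the gamma function and $\gamma$ is Euler's constant.

\paragraph{Upper bound.} For $k>0$, let $\mu$ be the image of $ke^{-z}\dd z/z$ under $z\mapsto z^{1/\rho}$. Then $\psi_\mu(\theta)=k\log(1+\theta)$, so $X_\mu$ is a gamma variable of shape $k$. Also $M(\mu)=k\Gamma(1/\rho)$. By \eqref{eq:scale},
\begin{equation}\label{eq:upper}
\Lambda(\rho)\le\rho\log\big(k\Gamma(1/\rho)\big)-(\log\Gamma)'(k).
\end{equation}
For $k=1/\rho$, the right side is $\rho+\rho\log\Gamma(1+1/\rho)-(\log\Gamma)'(1+1/\rho)$. This is less than $\rho$ by strict convexity of $\log\Gamma$.

\paragraph{Two lower bounds.} Let $M(\mu)=1$ and $\nu=\rho-1$. From $1-e^{-z}\le z/(1+z/2)$ we get
\[
(1-e^{-z})^\rho/z\le z^\nu(1+z/2)^{-\rho}\le(2\nu)^\nu\rho^{-\rho}=:\kappa^\rho,
\]
where the middle term is maximised at $z=2\nu$. So $\psi_\mu(\theta)\le\kappa\theta^{1/\rho}$. We have $\int_\epsilon^\infty e^{-\theta}\dd\theta/\theta=-\gamma-\log\epsilon+o(1)$ as $\epsilon\downarrow0$. Hence \eqref{eq:frullani} gives $\E\log X_\mu\le\rho\log\kappa+\gamma\nu$, that is,
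\begin{equation}\label{eq:lower1}
\Lambda(\rho)\ge\nu\log\frac1{2\nu}+\rho\log\rho-\gamma\nu.
\end{equation}
Next, let $c=\Gamma(1-1/\rho)^\rho$ and $L(\theta)=\min\{1,(c\theta)^{-1/\rho}\}$. The tangent inequality $e^{-\psi}\ge L(1-\log L-\psi)$ gives
\[
\E\log X_\mu\le\int_0^\infty(e^{-\theta}-L+L\log L)\frac{\mathrm d\theta}\theta+\int_0^\infty L\psi_\mu\frac{\mathrm d\theta}\theta.
\]
The first integral is $\log c-\gamma-2\rho$. The second is at most $\rho$, because $\int_0^\infty(c\theta)^{-1/\rho}(1-e^{-\theta b^\rho})\dd\theta/\theta=\rho b$. Therefore
\begin{equation}\label{eq:lower2}
\Lambda(\rho)\ge\rho+\gamma-\rho\log\Gamma(1-1/\rho).
\end{equation}

The expansion at $\rho=1$ follows from \eqref{eq:lower1} and from \eqref{eq:upper} with $k=1/\nu$, since $(\log\Gamma)'(k)\ge\log k-1/k$. The expansion at infinity follows from \eqref{eq:lower2} and from \eqref{eq:upper} with $k=1/\rho$, by the Taylor series $\log\Gamma(1+z)=-\gamma z+\pi^2z^2/12+O(z^3)$. At $\rho=2$, bound \eqref{eq:lower2} is $2+\gamma-\log\pi>1.43$. Bound \eqref{eq:upper} with $k=2/3$ is $\log(4\pi/9)+\gamma+\frac32\log3-\frac{\pi}{2\sqrt3}<1.66$.

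\paragraph{Restriction to $(0,1]$.} Take $\mu$ with $M(\mu)=1$ and $\E\log X_\mu\ge-\Lambda-\xi$. Replace every point $b$ by $\min\{b,1\}$. Call the new intensity $\mu'$, and put $M'=M(\mu')=1-\int(b-1)_+\,\mu(\mathrm db)$. If $b_{\max}$ is the largest point, then $X_\mu\le X_{\mu'}\max\{1,b_{\max}\}^\rho$. Hence $\log X_\mu\le\log X_{\mu'}+\rho\sum_b(b-1)_+$, and
\[
\E\log X_{\mu'}\ge-\Lambda-\xi-\rho(1-M').
\]
Comparing with \eqref{eq:scale} gives $\rho(M'-1-\log M')\le\xi$. So $M'\to1$ as $\xi\to0$, and the displayed lower bound tends to $-\Lambda$. Adding an atom of weight $1-M'$ at $b=1$ restores $M=1$ and can only increase $X$.

For $b\le1$, the value $b^\rho$ is non-increasing in $\rho$, so $\Lambda$ is non-decreasing. It is positive near $1$ by \eqref{eq:lower1}, and hence positive for all $\rho>1$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

A Label Cover instance is a biregular bipartite graph with a map $P_{\ell o}:\Sigma\to\Sigma'$ on each edge between a left vertex $\ell$ and a right vertex $o$. A labelling satisfies the edge if $P_{\ell o}$ sends the label of $\ell$ to the label of $o$. We use the following theorem~\cite{ALMSS,Raz,Feige}. \emph{For every $\kappa>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where every labelling satisfies at most a $\kappa$ fraction.}

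We prove the gap with $4\delta$ in place of $\delta$. Rescaling $\delta$ and rounding $\Phi^\circ$ to a rational then gives the statement.

\paragraph{Constants.} First choose a rational $\eta\in(0,1)$ such that
\begin{equation}\label{eq:floor}
\E\log(\eta+X_\mu)\le-\Lambda+\rho\,(M(\mu)-1)+\delta\qquad\text{for every }\mu.
\end{equation}
To see that this is possible, rescale the gamma example above to an intensity $\mu_0$ with $M(\mu_0)=\delta/(2\rho)$. Take $X_{\mu_0}$ independent of $X_\mu$, so that their sum has the law of $X_{\mu+\mu_0}$. We have $\eta+X_\mu\le(X_\mu+X_{\mu_0})(1+\eta/X_{\mu_0})$. Now apply \eqref{eq:scale} to $\mu+\mu_0$, and note that $\E\log(1+\eta/X_{\mu_0})\to0$ as $\eta\to0$ by dominated convergence.

Next choose $\tau>0$ with $\tau^{\rho-1}\le\delta\eta$, and an integer $h\ge2$ with $\rho/(h-1)\le\delta$. Finally choose $K$, and then $\kappa$, so that
\[
p_0:=h/K+h^2(K/\tau)^2\kappa\le\big(\delta/(3\rho)\big)^2.
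\]

\paragraph{The market.} Let the instance have $k$ left vertices. There is one creator for each pair $(\ell,\sigma)$ with $\sigma\in\Sigma$. A random user type consists of a uniform right vertex $o$, independent uniform neighbours $\ell_1,\dots,\ell_h$ of $o$, and an independent uniform function $\omega:\Sigma'\to\{1,\dots,h\}$. There are polynomially many types. The type \emph{likes} $(\ell,\sigma)$ if $\ell=\ell_p$ and $\omega(P_{\ell o}(\sigma))=p$ for some position $p$. Such a $p$ is unique. The appeal is $1$ for liked creators and $\eta k^{-\lceil\rho\rceil}$ for the others, so the range is $O(\log n)$.

Given $\bs\in\Delta$, put $u_j=ks_j$. For a random type, define
\[
Z=\sum_{j\text{ liked}}u_j^\rho,\qquad S=\sum_{j\text{ liked}}u_j.
\]
Since $\sum_ju_j^\rho\le k^\rho$, we have $Z\le\sum_ja_{ij}u_j^\rho\le\eta+Z$. Put $\Phi^\circ=\rho+\rho\log k$. As $C_j(y)=\rho y^{1/\rho}$,
\begin{equation}\label{eq:sandwich}
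\Phi^\circ-\E\log(\eta+Z)\le\Psi(\bg(\bs))\le\Phi^\circ-\E\log Z.
\end{equation}
By Lemma~\ref{lem:dual}(a), $\Phi^\star$ is the minimum of the middle term over $\bs$.

\paragraph{Completeness.} Given a labelling that satisfies all edges, set $u_{\ell\sigma}=1$ if $\sigma$ is the label of $\ell$, and $0$ otherwise. For any type, let $p$ be the value of $\omega$ at the label of $o$. The type likes the selected creator at $\ell_p$, so $Z\ge1$. Hence $\Phi^\star\le\Phi^\circ$.

\paragraph{Soundness.} Suppose no labelling satisfies more than a $\kappa$ fraction of the edges, and fix any $\bs\in\Delta$. Let $M_\ell=\sum_\sigma u_{\ell\sigma}$. Each $\ell_p$ is uniform by biregularity, so $\E M_{\ell_p}=1$ and $\E S=1$.

Call $(\ell,\sigma)$ \emph{large} if $u_{\ell\sigma}\ge\tau$, and let $Z'$ be the contribution of large creators to $Z$. Then $Z-Z'\le\tau^{\rho-1}S$, so
\begin{equation}\label{eq:small}
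\E\log(\eta+Z)\le\E\log(\eta+Z')+\tau^{\rho-1}/\eta\le\E\log(\eta+Z')+\delta.
\end{equation}

Say that positions $p\ne p'$ \emph{collide} if a large label at $\ell_p$ and a large label at $\ell_{p'}$ have the same projection to $o$. Let $\calE$ be the event that some pair collides. It does not depend on $\omega$. We claim that $\Prob(\calE)\le p_0$.

Call $\ell$ light if $M_\ell\le K$. A light vertex has at most $K/\tau$ large labels. By Markov's inequality, all $\ell_p$ are light except with probability $h/K$. Consider the following random labelling. Each left vertex takes a uniform large label. Each right vertex picks a uniform neighbour, draws a fresh uniform large label of it, and takes the projection. If there is no large label, any label is used. The expected fraction of satisfied edges is at least $(\tau/K)^2$ times the probability that $\ell_1,\ell_2$ are light and positions $1,2$ collide. That probability is therefore at most $(K/\tau)^2\kappa$. A union bound proves the claim.

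Now condition on $o,\ell_1,\dots,\ell_h$ outside $\calE$. Each $\sigma'\in\Sigma'$ that is the projection of a large label arises from a unique position $p(\sigma')$. Let $b_{\sigma'}^\rho$ be the sum of $u^\rho$ over the large labels at that position that project to $\sigma'$. Then
\[
Z'=\sum_{\sigma'}b_{\sigma'}^\rho\,\one[\omega(\sigma')=p(\sigma')],\qquad\sum_{\sigma'}b_{\sigma'}\le\sum_pM_{\ell_p}.
\]
The indicators are independent with mean $1/h$. Each is stochastically dominated by a Poisson variable of mean $1/(h-1)$, because $e^{-1/(h-1)}\le1-1/h$. So $Z'$ is dominated by some $X_\mu$ with $M(\mu)\le\sum_pM_{\ell_p}/(h-1)$. Apply \eqref{eq:floor}, average, and use $\Lambda<\rho$:
\[
\E\big[\one_{\calE^c}\log(\eta+Z')\big]\le(\delta-\Lambda-\rho)\,\Prob(\calE^c)+\frac{\rho h}{h-1}\le-\Lambda+2\delta+2\rho p_0.
\]
On $\calE$ we use $\log(\eta+Z')\le\rho\log(1+S)\le\rho\sqrt S$. By Cauchy--Schwarz, this event contributes at most $\rho\sqrt{p_0}$. Together with \eqref{eq:small}, this gives $\E\log(\eta+Z)\le-\Lambda+4\delta$ for every $\bs$. By \eqref{eq:sandwich}, $\Phi^\star\ge\Phi^\circ+\Lambda-4\delta$.

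\paragraph{Policies.} A power market started from equal popularities and qualities can be simulated in logarithmic coordinates. In these coordinates, one epoch is Lipschitz in the sup norm with a constant that depends only on $r$ and $\varepsilon$. Errors therefore grow by at most a constant factor per epoch, and polynomially many bits suffice to simulate a polynomial-time policy and evaluate each $\Phi(\bx^t)$ to within $\delta/10$. Suppose the policy reaches $\Phi^\star+\Lambda-\delta$ with probability $2/3$. Then the smallest simulated value decides the gap problem with parameter $\delta/2$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

\section{Proofs for Section~\ref{sec:lift}}

\subsection{Proof of Lemma~\ref{lem:lift}}

For each type $i$, the Laplace transform of $\sum_ja_{ij}(\eta+Y_j)$ at $\theta$ is
\[
\exp\Big(-\theta\eta\sum_ja_{ij}-\sum_{j,y,b}\frac{\pi_j(y,b)}b\big(1-e^{-\theta a_{ij}b^\rho y}\big)\Big).
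\]
This is the exponential of an affine function of $\pi$, so it is convex. By \eqref{eq:frullani}, $\E f(\eta\one+\bY)$ is concave in $\pi$, and $\lift$ is convex.

If $K$ is Poisson with mean $\lambda$ and $F$ has bounded increments, then $\frac{\mathrm d}{\mathrm d\lambda}\E F(K)=\E[F(K+1)-F(K)]$. This gives the derivative. The range in \eqref{eq:grad} follows from $0\le\partial_jf(\by)\le1/y_j$ and from $0\le C_j\le\rho$ on $[0,1]$.

It remains to bound the minimum. By Proposition~\ref{prop:const}, there is a $\mu$ on $(0,1]$ such that $\lambda(\mathrm db)=b\,\mu(\mathrm db)$ is a probability measure and $\E\log X_\mu\ge-\Lambda-\delta$. Let $\lambda'$ be the image of $\lambda$ under rounding up to $\calB$, and let $\mu'(\mathrm db)=\lambda'(\mathrm db)/b$. With $z=\theta b^\rho$ and $b\le1$,
\[
\frac{\mathrm d}{\mathrm db}\,\frac{1-e^{-\theta b^\rho}}b=\frac{\rho ze^{-z}-(1-e^{-z})}{b^2}\ge-\frac{z^2}{2b^2}\ge-\frac{\theta^2}2.
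\]
Hence $\psi_{\mu'}(\theta)\ge\psi_\mu(\theta)-\theta^2/(2N')$. By \eqref{eq:frullani},
\[
\E\log(\eta+X_\mu)-\E\log(\eta+X_{\mu'})=\int_0^\infty e^{-\eta\theta}\big(e^{-\psi_{\mu'}}-e^{-\psi_\mu}\big)\frac{\mathrm d\theta}\theta\le\frac1{2N'\eta^2}\le\delta.
\]
So $\E\log(\eta+X_{\mu'})\ge-\Lambda-2\delta$.

Round a minimiser of $\Psi$ in $[0,1]^n$ up to $\bar\by\in\calY^n$. This does not decrease $f$, and by Lemma~\ref{lem:dual}(c) it increases each $C_j$ by at most $\rho/N\le\delta/n$. Thus $\Psi(\bar\by)\le\Phi^\star+\delta$. Let $\pi_j$ have target $\bar y_j$ and burst distribution $\lambda'$. Then $Y_j=\bar y_jX_j$, where each $X_j$ has the law of $X_{\mu'}$. Since $\bar y_j\le1$, concavity of the logarithm gives
\[
\log\sum_ja_{ij}(\eta+Y_j)\ge\log\sum_ja_{ij}\bar y_j(\eta+X_j)\ge\log\sum_ja_{ij}\bar y_j+\sum_jx_{ij}(\bar\by)\log(\eta+X_j).
\]
Taking expectations and averaging over types yields $\lift(\pi)\le\Psi(\bar\by)+\Lambda+2\delta\le\Phi^\star+\Lambda+3\delta$. \qed

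\subsection{Proof of Lemma~\ref{lem:round}}

We may assume that the supremum is finite. After subtracting it from $k$, we have $k\le C$, and we must show that $\E k(Y)\le\sum\pi(y,b)C(y)$.

For $m\ge0$, let $T_m$ be the tangent line of $k$ at $m$. It is non-decreasing and lies above $k$. The function
\[
\chi(m)=\min_{0\le z\le m}\{C(z)-T_m(z)\}
\]
is continuous, and $\chi(0)\ge0$. So either $\chi$ is positive everywhere or it has a zero.

\paragraph{Case 1: $\chi$ is positive.} Take $m$ at least as large as every target $y$ in the support of $\pi$. Since $\E Y=\sum\pi(y,b)b^{\rho-1}y\le\sum\pi(y,b)y$,
\[
\E k(Y)\le T_m(\E Y)\le\sum\pi(y,b)T_m(y)\le\sum\pi(y,b)C(y).
\]

\paragraph{Case 2: $\chi(m)=0$ for some $m$.} Let $\tilde k$ equal $T_m$ on $[0,m]$ and $k$ on $[m,\infty)$. It is concave, non-decreasing and continuously differentiable. It satisfies $k\le\tilde k\le C$, and it touches $C$ at some point $u_0^\rho\in[0,m]$. Put
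\[
\lambda=-\tilde k(0)\ge0,\qquad h=\tilde k+\lambda,\qquad F=D+\lambda,\qquad\kappa=k'(m)\ge0.
\]
Then $h(z)=\kappa z$ on $[0,m]$. Also $h(u^\rho)\le F(u)$ for all $u\ge0$, with equality at $u_0$.

We first show that $F(u)/u$ is non-decreasing for positive $u\ge u_0$. If $u_0=0$, then $F(0)=h(0)=0$, and this follows from convexity. Otherwise, let $F'$ denote the right derivative. The contact at $u_0$ gives $u_0F'(u_0)\ge\rho\kappa u_0^\rho\ge F(u_0)$. For $u\ge u_0$, convexity then gives
\[
F(u)\le F(u_0)+(u-u_0)F'(u)\le uF'(u),
\]
as required.

We next claim that
\begin{equation}\label{eq:star}
h(v^\rho)/v\le F(u)/u\qquad\text{whenever }0<v\le u.
\end{equation}
If $v\ge u_0$, then $h(v^\rho)/v\le F(v)/v\le F(u)/u$. If $v<u_0$, put $\bar v=\min\{u,u_0\}$. Then
\[
h(v^\rho)/v=\kappa v^{\rho-1}\le\kappa\bar v^{\rho-1}=h(\bar v^\rho)/\bar v\le F(\bar v)/\bar v\le F(u)/u.
\]
This proves \eqref{eq:star}. With $u=y^{1/\rho}$ and $v=bu$, it says that $h(b^\rho y)\le b\,(C(y)+\lambda)$. The latter also holds for $y=0$, since $\lambda\ge0$.

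Finally, $h$ is concave with $h(0)=0$, so it is subadditive. Therefore
\[
\E k(Y)\le\E h(Y)-\lambda\le\sum_{y,b}\frac{\pi(y,b)}b\,h(b^\rho y)-\lambda\le\sum_{y,b}\pi(y,b)\big(C(y)+\lambda\big)-\lambda.
\]
The terms in $\lambda$ cancel because $\pi$ is a probability distribution. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

We begin in the original units. After a probe, \eqref{eq:dyn} reveals the shares through $s_j^t\propto\phi_j^{t+1}/q_j^{t+1}$. It also reveals $g_j(s_j^t)=(q_j^{t+1})^{r+\alpha+\beta}(s_j^t)^{r+\beta}$.

Fix $j$ and $\xi_0\le1/2$. Probe with $y_j=e^\theta$ and all other scores equal to $1$. Then
\[
s_j\le e^{\theta+B},\qquad1-s_j\le ne^{B-\theta},\qquad0\le\frac{\mathrm d\log s_j}{\mathrm d\theta}\le1.
\]
Increase $\theta$ in steps of $\xi_0$ from $-B-\log(1/\xi_0)$ until it exceeds $B+\log(n/\xi_0)$. Every $z\in[\xi_0,1]$ is then within a factor $e^{2\xi_0}$ of an observed share. By monotonicity and the gain bound, $|\log g_j(z)-\log g_j(z')|\le\rho|\log z-\log z'|$. So the policy knows $\log g_j$ on $[\xi_0,1]$ to within $2\rho\xi_0$. This includes the conversion factor $g_j(1)$.

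In normalised units and for $y\le1$, we have $C_j(y)=\int_0^1\log_+(y/g_j(z))\dd z$. The integrand is known to within $4\rho\xi_0$ on $[\xi_0,1]$. The rest of the integral is at most $\int_0^{\xi_0}\rho\log(1/z)\dd z=\rho\xi_0(1+\log(1/\xi_0))$. For $y>1$, we have $C_j(y)=C_j(1)+\rho(y^{1/\rho}-1)$. Taking $\xi_0$ to be a small constant multiple of $\xi^2$ makes all these errors less than $\xi$.

For differences of $f$, let $\mathbf d=\log\by-\log\by'$ and $y_j(\theta)=y_j'e^{\theta d_j}$. The function $\theta\mapsto f(\by(\theta))$ is convex. Its derivative is the inner product of $\mathbf d$ with the shares at $\by(\theta)$, so it is observable, monotone, and bounded in absolute value by $\|\mathbf d\|_\infty$. A Riemann sum over $[0,1]$ with $Q$ probes has error at most $2\|\mathbf d\|_\infty/Q$, which we make less than $\xi$. The estimated conversion factors shift each log-score by less than $\xi$, and this changes each of the two values of $f$ by less than $\xi$. All the estimates need only inverse-polynomial relative precision in the observations and the imposed scores. \qed

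\subsection{Proof of Theorem~\ref{thm:policy}}\label{app:policy}

We prove the bound with $9\delta$ in place of $\delta$, which suffices after rescaling. For fixed $\rho$, the quantities $1/\eta$ and $A=|\calY||\calB|$ are polynomial in $n/\delta$.

\paragraph{Descent.} Measure each loss \eqref{eq:grad} to within $\xi=\delta/(40n)$. The measured losses lie in $[-H,H]$, where $H=\rho+1/\eta+1$. For any sequence of $R$ such loss vectors on $A$ actions, multiplicative weights with the standard step size has regret at most $H\sqrt{2R\log A}$~\cite[Theorem~2.2]{CBL}. Sum this bound over creators, comparing with a minimiser of $\lift$. Given the past, the expected measured loss is within $\xi$ of the gradient of $\lift$ in every coordinate. Convexity therefore gives
\[
\E\lift(\bar\pi)-\min\lift\le nH\sqrt{2\log A/R}+2n\xi\le\delta/10
\]
for a polynomial $R$. By Markov's inequality and Lemma~\ref{lem:lift}, with probability at least $9/10$,
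\begin{equation}\label{eq:afterdescent}
\lift(\bar\pi)\le\Phi^\star+\Lambda+4\delta.
\end{equation}

\paragraph{Rounding.} Condition on $\bar\pi$ and on $y_1,\dots,y_{j-1}$. The function $k_j$ in \eqref{eq:k} is concave and continuously differentiable, with $0\le k_j'(z)\le1/(\eta+z)$. For $z\ge1$ we have $C_j'(z)\ge1/z$, so $k_j-C_j$ attains its supremum in $[0,1]$. Rounding the maximiser up to $\calY$ loses at most $\rho/N\le\delta/n$.

For $z\in\calY$, the difference $k_j(z)-k_j(0)$ is the mean of a measurable difference of values of $f$, which lies in $[0,\log(1+1/\eta)]$. By Hoeffding's inequality and Lemma~\ref{lem:probe}, polynomially many samples and probes estimate $k_j(z)-k_j(0)-C_j(z)$ to within $\delta/(2n)$, for all $j$ and $z$ together, with probability at least $9/10$. Let $y_j$ maximise the estimate. On this event, Lemma~\ref{lem:round} gives
\[
k_j(y_j)-C_j(y_j)\ge\E k_j(Y_j)-\sum_{y,b}\bar\pi_j(y,b)C_j(y)-\frac{2\delta}n.
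\]
By independence, $\E k_1(Y_1)=\E f(\eta\one+\bY)$ and $\E k_{j+1}(Y_{j+1})=k_j(y_j)$. Also $k_n(y_n)=f(\hat\by)$. Summing over $j$ gives
\[
\sum_jC_j(y_j)-f(\hat\by)\le\lift(\bar\pi)+2\delta.
\]
By Lemma~\ref{lem:dual}(c), $C_j(\eta+y_j)\le C_j(y_j)+\rho\eta^{1/\rho}\le C_j(y_j)+\delta/n$. With \eqref{eq:afterdescent}, we conclude that
\[
\Psi(\hat\by)\le\Phi^\star+\Lambda+7\delta.
\]

\paragraph{Number of epochs.} One run samples a fixed polynomial number $Q$ of variables $Y_j$, each with conditional mean at most $1$. If one of them exceeds $20Q$, abandon the run and output $\one$. This has probability at most $1/20$. Otherwise all normalised scores in steps 1 and 2 lie in $[\eta,20Q+2]$, and Lemma~\ref{lem:probe} bounds the number of probes by $\mathrm{poly}(n,B,1/\delta)$. The Poisson means are at most $N'$, so sampling takes polynomial time, up to a total variation error that we make smaller than $1/12$ for the whole run. A run thus succeeds with probability at least $1-\frac1{10}-\frac1{10}-\frac1{20}-\frac1{12}=\frac23$. None of these bounds involves the number of user types.

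\paragraph{Release.} Among $O(\log(2/\delta))$ runs, one succeeds with probability at least $1-\delta$. Measure $\Psi(\hat\by)+f(\one)$ to within $\delta/2$ for each candidate, and select the smallest. The selected candidate has $\Psi\le\Phi^\star+\Lambda+8\delta$.

The scores actually imposed differ from this candidate by the errors in the conversion factors. On $(0,3]^n$, each derivative $\partial\Psi/\partial\log y_j=g_j^{-1}(y_j)-s_j$ has absolute value at most $3$. The errors in the log-scores are at most $\xi$, so they add at most $3n\xi\le\delta$. By Lemma~\ref{lem:dual}(a), the potential in that epoch is at most $\Phi^\star+\Lambda+9\delta$.

The standing policy depends only on the current qualities and popularities, so \eqref{eq:standing} holds in all later epochs. By Lemma~\ref{lem:dual}(b), the potential never increases again and every limit point is an equilibrium. Continuity of $\Phi$ gives the same bound at each limit point. \qed

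\end{document}
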